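# Lexicographical Reductions of Parameterized Programs Can Be Synthesized from Monadic Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A commutativity-based reduction can give a parameterized program a simple proof, provided that the reduction is well chosen. We show that for lexicographical (sleep-set) reductions, this choice can be computed from the predicates that the proof may use. We consider programs over linear integer arithmetic and a given finite set of *monadic* predicates, each of which mentions the global variables and at most one thread. We prove that it is decidable, and Ackermann-complete, whether some preference order that observes these predicates has an Ashcroft invariant, of any width, over them. Decidability extends to certain relational predicates, such as the comparison of one value per thread. We further prove a uniformization theorem. Suppose that for each number of threads separately, some lexicographical reduction has a Floyd-Hoare proof over the same monadic predicates. The orders may be unrelated and may depend on the entire history. Then, after finitely many computable predicates on the global variables are added, a single finitely described order without thread IDs has an Ashcroft invariant, and our algorithm finds both. These results rest on a proof rule in which no preference order appears.

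## 1 Introduction

A *reduction* of a concurrent program keeps some of its interleavings, from which the others can be recovered by commutativity. The choice of interleavings often decides whether a simple proof exists. In a *lexicographical* reduction, a *preference order* makes this choice, and *sleep sets* [Godefroid 1996] enforce it.

For a fixed number of threads, the choice can be left to the verifier. Farzan and Vandikas [2019, 2020] decide whether a given set of assertions proves the reduction induced by *some* history-dependent order. For *parameterized* programs, which run unboundedly many copies of a thread template, Farzan, Klumpp and Podelski [2024] showed how to represent a reduction finitely and prove it with a universally quantified *Ashcroft invariant*. In their approach, the order is an input. It must also be *pairwise*, i.e., compare two threads by their locations and IDs. When verification fails, one does not learn whether another order would have succeeded.

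Three obstacles stand in the way of a complete search. There are infinitely many orders. There is no evident bound on the *width* of the invariant, i.e., on its number of quantifiers. And suitable orders might exist for each number of threads without sharing a finite description. We therefore ask: "If every instance of a parameterized program has a lexicographical reduction with a simple proof, does the program have one such reduction with one finite proof, and can we compute them?" We show that the answer is yes when *simple* means that all the proofs draw on one finite set of monadic predicates.

Our first step is a proof rule that does not mention orders. Ordinary induction requires that *every* statement preserves the invariant. Our rule requires that *some* awake statement preserves it, and that the invariant survives when threads are deleted or statements are put to sleep. An order can be read off from such an invariant afterwards. Conversely, every Ashcroft invariant for any order yields an invariant of this kind, though possibly not of the same width.

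The sets that satisfy this induction step are closed under union, so there is a greatest safe one. The search over all orders and all widths thus becomes a single fixed point computation. For programs over linear integer arithmetic and a finite set of predicates, we obtain the following results.

- **Order elimination.** The rule is sound, and it subsumes all preference orders that observe the predicates, the sleep set and the thread IDs (Section 4).
- **Synthesis.** For monadic predicates, it is decidable whether some such order has an Ashcroft invariant over the predicates. If so, we compute an order that only counts threads up to a threshold. Decidability extends to *tame* relational predicates, which include the comparison of one value per thread (Section 5).
- **Uniformization.** Separate proofs for each number of threads, over common monadic predicates, can be replaced by one threshold order and one Ashcroft invariant. This requires finitely many additional predicates on the global variables. A proof for a single, computably large instance already suffices (Section 6).
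- **Lower bounds.** In linear integer arithmetic, threshold orders prove programs that no pairwise order proves. Monadic synthesis is Ackermann-complete. With one unrestricted binary predicate, it is undecidable whether a given formula is an invariant for some order (Section 7).

Farzan et al. [2024] observe that Ashcroft invariants cannot always describe a reduction exactly, and they ask how other proof formats compare. Uniformization shows that, for Floyd-Hoare reasoning over monadic predicates, this imprecision costs no proving power as long as the order may be changed.

Our completeness results concern lexicographical reductions only. For arbitrary reductions, the corresponding question is undecidable already with a fixed number of threads [Farzan and Vandikas 2019].

## 2 Motivating Example

The program $\mathcal P^{\mathrm{bal}}$ is a parameterized variant of an example of Farzan and Vandikas [2020]. It has global variables $\mathit{cnt}$ and $\mathit{bal}$, both initially $0$, and an arbitrary constant $C$. Each thread starts in $\ell_+$ or in $\ell_-$ and performs one deposit or one withdrawal.

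| Edge | From | To | Atomic statement |
|---|---|---|---|
| $\mathsf{dep}$ | $\ell_+$ | $\ell_e$ | `cnt := cnt + 1; bal := bal + C` |
| $\mathsf{wd}$ | $\ell_-$ | $\ell_e$ | `cnt := cnt - 1; bal := bal - C` |

At $\ell_e$ we assert $\mathit{cnt}=0\to\mathit{bal}=0$. The obvious invariant $\mathit{bal}=\mathit{cnt}\cdot C$ is nonlinear.

All statements of different threads commute, so one would like to reason only about traces in which deposits and withdrawals alternate. No pairwise order achieves this. For suitable IDs, it lets all threads of one kind run before all threads of the other kind. We show in Section 7.1 that this rules out linear Ashcroft invariants of every width.

Now let the order depend on the data. It prefers deposits while $\mathit{cnt}\le 0$, and withdrawals otherwise. If a withdrawal occurs at $\mathit{cnt}=0$, all pending deposits fall asleep and never wake up, so $\mathit{cnt}$ stays negative. A deposit at $\mathit{cnt}=1$ has the symmetric effect. This reduction has a linear invariant of width one:

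$$
\begin{aligned}
\forall i.\quad &(\mathit{cnt}=0\to\mathit{bal}=0)\ \wedge\ (\mathit{cnt}=1\to\mathit{bal}=C)\\
\wedge\ &(\mathit{cnt}<0\wedge \mathit{pc}_i=\ell_+\to \mathit{sleep}(\mathsf{dep}{:}i))\\
\wedge\ &(\mathit{cnt}>1\wedge \mathit{pc}_i=\ell_-\to \mathit{sleep}(\mathsf{wd}{:}i)).
\end{aligned}\tag{1}
$$

Our algorithm needs only the program and the predicates occurring in (1). It is given neither the order nor the width.

## 3 Parameterized Programs and Their Reductions

All variables range over the integers. All formulas belong to linear integer arithmetic (LIA), with quantifiers allowed.

**Programs.** A parameterized program $\mathcal P$ has global variables $g$, local variables $x$, and a finite set $\Delta$ of control flow edges. The local variables include the location $\mathit{pc}$. Each edge has a transition formula over $g,x,g',x'$, which fixes its source and target location. The specification consists of a precondition $\mathit{pre}(g,x)$ and assertions at some locations. The precondition may allow several initial locations, which accommodates several templates.

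A *state* $s$ has a finite nonempty set $T\subseteq\mathbb N$ of threads, which we identify with their IDs. It gives values to $g$ and to a copy $x_i$ of the local variables for each $i\in T$. It is *initial* if every thread satisfies $\mathit{pre}$, and *erroneous* if some thread violates the assertion at its location. For nonempty $X\subseteq T$, the *restriction* $s|_X$ forgets the threads outside $X$.

A *letter* $a=e{:}i$ consists of an edge and a thread, and $\Sigma_T=\Delta\times T$ is the set of letters. We write $s\xrightarrow{a}s'$ if thread $i$ executes $e$ and all other threads keep their local values. The instance $\mathcal P(n)$ has the threads $1,\dots,n$. The program is *correct* if no instance reaches an erroneous state from an initial state.

**Commutativity.** We use contextual semi-commutativity. Let $a$ and $b$ be letters of different threads $i$ and $j$. We say that $b$ *overtakes* $a$ at $s$ if every state reached from $s$ by $ab$ is also reached by $ba$. This depends only on $s|_{\{i,j\}}$.

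**Predicates and configurations.** Let $\Phi$ be a finite set of predicates $\varphi(g,x_1,\dots,x_r)$ with $r\ge0$, containing $\mathit{pc}=\ell$ for every location $\ell$. It is *monadic* if $r\le1$ for all its members. Monadic predicates may relate local and global variables, as in $\mathit{idx}<\mathit{current}$.

Let $\alpha(s)$ record the truth values of all instances of $\Phi$ for the threads of $s$. A *configuration* is a pair $c=(\alpha(s),Z)$ with $Z\subseteq\Sigma_T$. Letters in $Z$ are *asleep*, and the other letters are *awake*. The *realizations* of $c$ are the states with thread set $T$ and the same value of $\alpha$. A configuration is *initial* if $Z=\emptyset$ and it has an initial realization. It is *unsafe* if it has an erroneous realization. We write $c|_X$ for its restriction to $X$, and $c+S$ for $(\alpha(s),Z\cup S)$.

For a letter $a$ of thread $i$, let $\mathrm{Ov}(c,a)$ contain each letter $b$ of a thread $j\ne i$ that overtakes $a$ at all realizations of $c|_{\{i,j\}}$. This is the most permissive sound commutativity test that can be expressed by the predicates on the two threads. It does not depend on $Z$.

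There is a *step* $c\xrightarrow{a}c'$ if $a$ is awake in $c$, and some realization $s$ of $c$ has a successor $s\xrightarrow{a}s'$ with
$$c'=\big(\alpha(s'),\ Z\cap\mathrm{Ov}(c,a)\big).$$
A step may wake letters up, but it puts none to sleep. Since LIA is decidable, so are all these notions. Restricting the witnessing states gives the following fact.

**Observation 3.1 (Restriction).** If $c\xrightarrow{a}c'$ and $X$ contains the thread of $a$, then $c|_X\xrightarrow{a}c'|_X$.

**Reductions.** A *preference order* $\prec$ assigns to each configuration $c$ a strict partial order $\prec_c$ on its letters. The assignment is arbitrary. It may depend on IDs and need not be computable. The reduction has a transition $c\overset{a}{\Rightarrow}c'$ whenever
$$c+\{b\mid b\prec_c a\}\ \xrightarrow{a}\ c'.$$
This is the usual sleep set rule. A letter is asleep after $a$ if it was asleep or was preferred to $a$, and it can overtake $a$. We treat history-dependent orders in Section 6.

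**Proofs.** An *Ashcroft formula* of width $k$ over $\Phi$ has the form $\forall i_1,\dots,i_k.\,\psi$. Here $\psi$ is a Boolean combination of instances of $\Phi$, atoms $\mathit{sleep}(e{:}i_r)$, and constraints on the IDs $i_1,\dots,i_k$. The indices may coincide, so the formula is not vacuous on small instances. The formula is *ID-free* if it compares IDs only for equality.

We identify a formula with its set of configurations, which is closed under restriction. It is an *Ashcroft invariant for* $\prec$ if it contains all initial configurations, contains no unsafe one, and is closed under $\Rightarrow$.

**Definition 3.2 (Synthesis Problem).** Given $\mathcal P$ and $\Phi$, decide whether some preference order has an Ashcroft invariant over $\Phi$, of any width.

## 4 Reductions Without Preference Orders

Write $c\sqsubseteq d$ if, up to a renaming of threads, $c=(d+S)|_X$ for some $S$ and $X$. Smaller configurations thus have fewer threads and fewer awake letters. We use $\uparrow$ and $\downarrow$ for the upward and downward closure under $\sqsubseteq$.

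A downward-closed set *has width* $k\ge 1$ if its complement is $\uparrow B$ for a finite set $B$ of configurations with at most $k$ threads. Such a set is defined by an ID-free Ashcroft formula of width $k$, which forbids each pattern in $B$.

**Definition 4.1 (Reduction Invariant).** Let $I$ be a set of configurations. An awake letter $a$ of $c$ is *harmless* if every step $c\xrightarrow{a}c'$ ends in $I$. The set $I$ is *stable* if

1. it is downward closed,
2. it contains no unsafe configuration, and
3. every $c\in I$ that has an awake letter has a harmless one.

A *reduction invariant* is a stable set that contains all initial configurations.

A blocked letter is trivially harmless. This does not trivialize condition 3, because the condition also applies after that letter has been put to sleep.

**Example 4.2 (continued from Section 2).** Formula (1) is a reduction invariant. To check condition 3, assume that no awake letter is blocked. Suppose $\mathit{cnt}=0$. An awake deposit is harmless, as it leads to $\mathit{cnt}=1$ and $\mathit{bal}=C$. If no deposit is awake, then every awake withdrawal is harmless, since the pending deposits stay asleep. The case $\mathit{cnt}=1$ is symmetric. For all other values of $\mathit{cnt}$, every awake letter is harmless.

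The intuition behind the rule is that an awake letter may begin a shortest execution to an error. It is enough to follow one such execution.

**Theorem 4.3 (Soundness).** If $\mathcal P$ has a reduction invariant $I$, then $\mathcal P$ is correct.

*Proof.* Suppose that $\mathcal P(n)$ reaches an erroneous state, and let $T=\{1,\dots,n\}$. For a state $s$, let $\delta(s)$ be the length of a shortest execution from $s$ to an erroneous state. If $\delta(s)$ is finite, let $G(s)$ be the set of first letters of these shortest executions, and put $c_s=(\alpha(s),\Sigma_T\setminus G(s))$.

Some initial state $s$ has finite $\delta(s)$, and its $c_s$ lies in $I$ by downward closure. Among all states with finite $\delta(s)$ and $c_s\in I$, choose one with least $\delta(s)$. Since $c_s$ is not unsafe, $\delta(s)>0$. Hence $c_s$ has an awake letter, and therefore a harmless letter $a\in G(s)$. Take $s\xrightarrow{a}s'$ with $\delta(s')=\delta(s)-1$. Then
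$$c'=\big(\alpha(s'),\ \mathrm{Ov}(c_s,a)\setminus G(s)\big)\in I.$$
Let $b\in G(s')\cap\mathrm{Ov}(c_s,a)$. Some shortest execution from $s$ begins with $ab$. As $b$ overtakes $a$ at $s$, another one begins with $ba$, so $b\in G(s)$. Consequently, no letter of $G(s')$ is asleep in $c'$. This gives $c_{s'}\sqsubseteq c'$ and $c_{s'}\in I$, contradicting the choice of $s$. ∎

A stable set $I$ determines a *canonical order* $\prec^I$. For $c\in I$, start with $c_0=c$. Let $S_r$ be the set of harmless letters of $c_{r-1}$, and put $c_r=c_{r-1}+S_r$. Every $c_r$ lies in $I$, so the process continues until no letter is awake. The sets $S_1,S_2,\dots$ therefore partition the awake letters of $c$. Define $b\prec^I_c a$ if $b$ lies in an earlier set than $a$. For $c\notin I$, let $\prec^I_c$ be empty. This construction commutes with every renaming of threads, so it does not use IDs.

**Theorem 4.4 (Order Elimination).** Let $\Phi$ be any finite set of predicates.

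(a) Every stable set $I$ is closed under the transitions of the reduction induced by $\prec^I$.

(b) If $J$ is an Ashcroft invariant for some preference order, then $\downarrow J$ is a reduction invariant.

*Proof.* (a) Let $c\in I$ and $a\in S_r$. Then $c+\{b\mid b\prec^I_c a\}=c_{r-1}$, and $a$ is harmless in $c_{r-1}$.

(b) The set $\downarrow J$ is downward closed and contains the initial configurations. Let $c\in{\downarrow J}$. Since $J$ is closed under restriction, we may assume after renaming that $c=d+S$ with $d\in J$. The two configurations have the same realizations, so $c$ is not unsafe.

Suppose that $c$ has an awake letter. Choose $a$ to be $\prec_d$-minimal among the awake letters of $c$. Then $a$ is awake in $d$. Moreover, every letter that is asleep in $d$ or precedes $a$ is asleep in $c$. Consider a step $c\xrightarrow{a}c'$. The states that witness it also witness a transition $d\overset{a}{\Rightarrow}d'$, and the sleep set of $d'$ is contained in that of $c'$. Thus $c'\sqsubseteq d'\in J$, and $a$ is harmless. ∎

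The proof of (b) uses only an upper bound on the sleep set of $d'$. It therefore also applies to instrumentations that put fewer letters to sleep, for instance because they use a weaker commutativity test.

## 5 Finding a Reduction Together with Its Invariant

### 5.1 The Greatest Stable Set

Let $U$ be an upward-closed set. A configuration is a *$U$-trap* if it has an awake letter and each of its awake letters has a step into $U$. Define
$$U_0={\uparrow}\{c\mid c\text{ is unsafe}\},\qquad U_{m+1}=U_m\cup{\uparrow}\{c\mid c\text{ is a }U_m\text{-trap}\}.$$
Let $U_\infty=\bigcup_m U_m$, and let $W$ be its complement.

**Lemma 5.1.** $W$ is the greatest stable set. Hence a reduction invariant exists if and only if $U_\infty$ contains no initial configuration.

*Proof.* The set $W$ is downward closed and has no unsafe member. A member that violates condition 3 would be a $U_\infty$-trap. As it has finitely many letters, it would be a $U_m$-trap for some $m$, and so lie in $U_\infty$. Thus $W$ is stable.

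Every stable set $I$ is disjoint from $U_0$. If $I$ is disjoint from $U_m$, then it contains no $U_m$-trap by condition 3. By downward closure, it is then disjoint from $U_{m+1}$. ∎

Restrictions of initial configurations are initial. So a downward-closed set of width $k$ contains all initial configurations as soon as it contains those with at most $k$ threads. Likewise, every unsafe configuration has an unsafe restriction to one thread. The remaining difficulty is condition 3, since a trap imposes a requirement on all of its unboundedly many threads.

### 5.2 Monadic Predicates

Let $\Phi$ be monadic. The *type* of a thread consists of the truth values of its one-thread predicates and the set of its sleeping edges. There are at most $K=2^{|\Phi|+|\Delta|}$ types. The *$m$-profile* of a configuration records the truth values of the global predicates and the number of threads of each type, capped at $m$.

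**Lemma 5.2 (Counting).** Let $U={\uparrow}B$, where the members of $B$ have at most $k$ threads. Let $c$ and $d$ have the same $(k+1)$-profile, and let thread $i$ of $c$ have the same type as thread $j$ of $d$. If $e{:}i$ has a step from $c$ into $U$, then $e{:}j$ has a step from $d$ into $U$.

*Proof.* Let $s\xrightarrow{e:i}s'$ witness a step from $c$ to $c'\in U$. There is a set $X\ni i$ of at most $k+1$ threads with $c'|_X\in U$. Since the profiles agree, there is a type-preserving injection $h$ from $X$ into the threads of $d$ with $h(i)=j$.

We build a realization of $d$ with the global values of $s$. For each $i'\in X$, thread $h(i')$ receives the local values of $i'$. Every other thread of $d$ receives the local values in $s$ of some thread of the same type. This state realizes $d$ because $\Phi$ is monadic.

Thread $j$ can now execute $e$ exactly as $i$ did. The resulting configuration $d'$ satisfies $d'|_{h(X)}=c'|_X$ up to renaming. The sleep sets agree because types include the sleeping edges, and $\mathrm{Ov}$ depends only on pairs of threads. Hence $d'\in U$. ∎

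In particular, a $U$-trap remains a $U$-trap if we delete all but $k+1$ threads of each type that has more. Condition 3 for a set of width $k$ therefore needs to be checked only on configurations with at most $K(k+1)$ threads. A proposed reduction invariant can thus be validated by finitely many LIA queries, without constructing an order.

**Definition 5.3 (Threshold Order).** A preference order is a *threshold order* if, for some $m$, the truth of $f{:}j\prec_c e{:}i$ depends only on the edges $e$ and $f$, the types of $i$ and $j$, and the $m$-profile of $c$.

A threshold order is given by a finite table and does not use IDs.

**Lemma 5.4.** If $I$ is stable and has width $k$, then $\prec^I$ is a threshold order, and its table is computable.

*Proof.* Let $c$ and $d$ have the same $(k+1)$-profile. Then $c\in I$ if and only if $d\in I$. Assume that both lie in $I$. We claim that for every $r$, a single function maps the type of a thread in $c$ or $d$ to its type in $c_r$ or $d_r$, respectively.

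This holds for $r=0$. If it holds for $r$, then $c_r$ and $d_r$ have the same $(k+1)$-profile, since a capped sum is determined by its capped summands. By Lemma 5.2, whether a letter is harmless in $c_r$ or $d_r$ depends only on its edge and the type of its thread. This gives the claim for $r+1$.

The round in which a letter is put to sleep is thus determined by its edge, the type of its thread, and the profile. The table can be computed from one configuration for each profile. ∎

We write ACKERMANN for the class of problems decidable in time $A(p(N))$, where $N$ is the input size, $A$ is the Ackermann function, and $p$ is primitive recursive [Schmitz 2016].

**Theorem 5.5 (Monadic Synthesis).** For monadic $\Phi$, the synthesis problem is in ACKERMANN. For every positive instance, one can compute a threshold order and an ID-free Ashcroft invariant for it.

*Proof.* Let $k_0=1$ and $k_{m+1}=K(k_m+1)$. By Lemma 5.2 and induction, $U_m$ is generated by configurations with at most $k_m\le(2K)^m$ threads. We compute generators for $U_0,U_1,\dots$ by enumerating these configurations up to renaming, and we stop when $U_{m+1}=U_m$.

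As long as the sequence grows, pick a generator $u_m\in U_{m+1}\setminus U_m$. For $m<m'$ we have $u_m\not\sqsubseteq u_{m'}$, since otherwise $u_{m'}\in U_{m+1}\subseteq U_{m'}$. Encode $u_m$ by its thread counts and a unit vector for the values of the global predicates. This gives a sequence in $\mathbb N^D$, with $D=K+2^{|\Phi|}$, in which no vector is componentwise below a later one. The entries of the $m$-th vector are smaller than $2^{(m+t)^2}$, where $t=|\Phi|+|\Delta|+3$.

By the length function theorem for Dickson's lemma [Figueira et al. 2011; Schmitz 2016], such a sequence has length at most $A(p(D+t))$ for a primitive recursive $p$. Each round takes time elementary in $k_{m+1}$ and the input size. Hence we obtain $W$, together with a bound on its width, in Ackermannian time.

We then test whether $W$ contains all initial configurations. If it does not, the instance is negative by Lemma 5.1 and Theorem 4.4(b). If it does, $W$ is an ID-free Ashcroft invariant for $\prec^W$ by Theorem 4.4(a). By Lemma 5.4, $\prec^W$ is a threshold order. ∎

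### 5.3 Predicates That Relate Threads

With relational predicates, the copying argument of Lemma 5.2 fails. Decidability can still be recovered if the relations are sufficiently simple. We regard $\alpha(s)$ as a finite relational structure whose elements are the threads.

**Definition 5.6 (Tame Predicates).** The set $\Phi$ is *tame* if all structures $\alpha(s)$ belong to a class $\mathcal K$ of finite structures with two properties:

1. For every finite set of colours, the members of $\mathcal K$ with coloured elements are well-quasi-ordered by colour-preserving embeddings.
2. A given procedure decides whether a first-order sentence, which may refer to colours, holds in some coloured member of $\mathcal K$.

**Example 5.7.** Extend a monadic set by one comparison $t(g,x_1)\le t(g,x_2)$, where the term $t$ is, say, a ticket or a timestamp. Let $\mathcal K$ consist of the structures in which this relation is a total preorder. A coloured member is a word of multisets, so property 1 follows from the lemmas of Dickson and Higman [1952]. For property 2, list the threads in order and mark the boundaries between classes. The preorder is first-order definable in this word, and satisfiability over finite words is decidable [Büchi 1960]. The same arguments apply if the comparison is replaced by a chain of nested equivalence relations, such as "same warp" and "same block".

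**Theorem 5.8 (Tame Synthesis).** For tame $\Phi$, the synthesis problem is decidable. For every positive instance, one can compute an ID-free Ashcroft formula $I$ that is an invariant for $\prec^I$.

*Proof.* Colour each thread by its sleeping edges. By property 1, $\sqsubseteq$ is a well-quasi-order, so $U_\infty$ is finitely generated and $W$ has finite width. By Theorem 4.4 and Lemma 5.1, the instance is positive exactly when $W$ contains all initial configurations.

Membership in each $U_m$ is decidable by recursion on $m$. Hence the negative instances can be recognized by searching for an initial configuration in some $U_m$. We now give certificates for the positive instances.

Fix a finite set $B$ of configurations with at most $k$ threads. Let $U={\uparrow}B$, and let $I$ be its complement. A *formal configuration* is a member of $\mathcal K$ together with a sleep set, whether or not it has a realization. A *query* $(c,a,X)$ consists of a formal configuration, an awake letter, and a set of at most $k+1$ threads that contains the thread of $a$. The query *succeeds* if $c$ is a configuration and has a step $c\xrightarrow{a}c'$ with $c'|_X\in U$. Otherwise it *fails*. Success is decidable.

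Encode the sleep set, the letter $a$, the set $X$ and the number $|X|$ by colours. An embedding of queries then preserves the distinguished letter and maps the distinguished sets onto each other. By Observation 3.1, if a failing query embeds into another query, that query fails too. By property 1, there is a finite set $H^*$ of failing queries such that some member of $H^*$ embeds into each failing query.

For any finite set $H$ of failing queries, the following statement about $c$ is expressible by a first-order sentence $\theta_{B,H}$:

> No member of $B$ is below $c$, some letter is awake, and for every awake letter $a$ there is a set $X$ such that $(c,a,X)$ is a query into which no member of $H$ embeds.

Every $U$-trap in $I$ satisfies $\theta_{B,H}$. Conversely, every formal configuration that satisfies $\theta_{B,H^*}$ is a $U$-trap in $I$.

Now enumerate all pairs $(B,H)$. Accept if $I$ contains all initial configurations, $I$ contains no unsafe configuration, and no formal configuration satisfies $\theta_{B,H}$. The first two tests are finite by Section 5.1, and the third is decidable by property 2. Acceptance implies that $I$ is a reduction invariant, and hence an Ashcroft invariant for $\prec^I$. For a positive instance, a generating set $B$ of $U_\infty$ is accepted together with its $H^*$. Running both searches in parallel decides the problem. ∎

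We claim no complexity bound for Theorem 5.8. In both synthesis theorems, the ID-free invariant may be wider than an invariant that uses IDs.

## 6 From a Proof for Each Instance to One Proof

So far, an order has been a function of the current configuration, and a proof has been one universally quantified formula. For monadic predicates, we now show that neither restriction loses proving power. We compare against a liberal notion of proof for a single instance.

**Definition 6.1 (Instance Proof).** An *instance proof* for $\mathcal P(n)$ over $\Phi$ is a possibly infinite set of *nodes*. Each node $\nu$ has a set $Z_\nu$ of letters, a strict partial order $\prec_\nu$ on letters, and an assertion $\psi_\nu$. The assertion is any Boolean combination of instances of $\Phi$ for the threads $1,\dots,n$. We require:

- **Initial.** Every initial state satisfies $\psi_\nu$ for some node with $Z_\nu=\emptyset$.
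- **Safety.** No erroneous state satisfies any $\psi_\nu$.
- **Step.** If $s\models\psi_\nu$, $a\notin Z_\nu$ and $s\xrightarrow{a}s'$, then $s'\models\psi_{\nu'}$ for some node $\nu'$ such that every $b\in Z_{\nu'}$
  - (i) belongs to $Z_\nu$ or satisfies $b\prec_\nu a$, and
  - (ii) overtakes $a$ at all states that satisfy $\psi_\nu$.

Taking traces as nodes gives history-dependent orders, with contextual commutativity justified by the proof, as in Farzan and Vandikas [2020]. The assertion at a trace is the strongest Boolean combination derivable along it by Hoare triples. This subsumes annotations by conjunctions of instances, as used in proof spaces [Farzan et al. 2015]. Nodes may also hold IDs, counters or other auxiliary state. The one restriction is that all knowledge about the program variables is expressed through $\Phi$.

There is one complication. The predicates of one thread can reveal information about the global variables, and this information is lost when the thread is deleted. We make it explicit. For each truth assignment to the one-thread predicates, let $q(g,x)$ be the conjunction that describes it. Let $\widehat\Phi$ extend $\Phi$ by all the global predicates $\exists x.\,q(g,x)$. This set is again finite and monadic.

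**Lemma 6.2 (Extension).** Let $\Phi$ be monadic and let $c$ be a configuration over $\widehat\Phi$. Every realization of $c|_X$ extends to a realization of $c$.

*Proof.* Let $j\notin X$ be a thread of $c$, with truth assignment $q$. Since $c$ has a realization, it records $\exists x.\,q(g,x)$ as true. This formula therefore holds in the given realization of $c|_X$, and we take a witness as the local values of $j$. As the predicates are monadic, the choices for different threads are independent. ∎

**Theorem 6.3 (Uniformization).** Let $\Phi$ be monadic. One can compute a number $n_0$ from $\mathcal P$ and $\Phi$ such that the following are equivalent:

1. Every instance $\mathcal P(n)$ has an instance proof over $\widehat\Phi$.
2. Some instance $\mathcal P(n)$ with $n\ge n_0$ has an instance proof over $\widehat\Phi$.
3. Some threshold order has an ID-free Ashcroft invariant over $\widehat\Phi$.

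In particular, (3) holds whenever infinitely many instances have instance proofs over $\Phi$.

*Proof.* We work over $\widehat\Phi$. Compute $W$ as in Theorem 5.5, and let $n_0$ be a bound on its width.

The implication (1) ⇒ (2) is immediate. For (3) ⇒ (1), take as nodes the configurations of the invariant with threads $1,\dots,n$. Each comes with its sleep set, its order, and the conjunction that describes its predicate values.

For (2) ⇒ (3), fix the instance proof and put
$$J=\{(\alpha(s),Z_\nu)\mid \nu\text{ is a node and }s\models\psi_\nu\}.$$
We show that $\downarrow J$ is stable. Up to renaming, a member has the form $c=(d+S)|_X$, where $d\in J$ comes from a node $\nu$. All realizations of $d$ satisfy $\psi_\nu$. An erroneous realization of $c$ would extend to an erroneous realization of $d$ by Lemma 6.2. So $c$ is not unsafe.

Suppose that $c$ has an awake letter, and choose $a$ to be $\prec_\nu$-minimal among its awake letters. Then $a\notin Z_\nu$. Let a step $c\xrightarrow{a}c'$ be witnessed by $s_0\xrightarrow{a}s_0'$. Extend $s_0$ to a realization $s$ of $d$. Then $s\xrightarrow{a}s'$ for a state $s'$ with $s'|_X=s_0'$. The step condition provides a node $\nu'$, and $d'=(\alpha(s'),Z_{\nu'})$ lies in $J$.

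Consider $b\in Z_{\nu'}\cap\Sigma_X$. By (i) and the minimality of $a$, the letter $b$ is asleep in $c$. Let $i$ and $j$ be the threads of $a$ and $b$. Every realization of $c|_{\{i,j\}}$ extends to a realization of $d$, at which $b$ overtakes $a$ by (ii). Hence $b\in\mathrm{Ov}(c,a)$, and $b$ is asleep in $c'$. It follows that $c'\sqsubseteq d'$, so $a$ is harmless.

Thus ${\downarrow J}\subseteq W$ by Lemma 5.1. Every initial state with at most $n$ threads can be renamed and padded to an initial state of $\mathcal P(n)$ by copying a thread. So $W$ contains all initial configurations with at most $n$ threads. Since $n\ge n_0$, it contains all initial configurations. Theorem 4.4(a) and Lemma 5.4 now give (3). ∎

The theorem also yields a guarantee for the case that no predicates are given.

**Corollary 6.4 (Relative Completeness).** There is a procedure that, given $\mathcal P$, halts if and only if all instances of $\mathcal P$ have instance proofs over a common finite monadic set of LIA predicates. When it halts, it returns a threshold order and an Ashcroft invariant for it.

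*Proof.* Enumerate the finite monadic sets $\Phi$, and apply Theorem 5.5 to each $\widehat\Phi$. Both directions follow from Theorem 6.3. ∎

## 7 Lower Bounds

### 7.1 Pairwise Orders Do Not Suffice

A pairwise order [Farzan et al. 2024] is given by a total, transitive relation $R$ on locations. Thread $j$ is preferred to thread $i$ if
$$(\mathit{pc}_j,\mathit{pc}_i)\in R\ \wedge\ \big((\mathit{pc}_i,\mathit{pc}_j)\in R\to \mathit{id}_j\le \mathit{id}_i\big).$$
The corresponding instrumentation has one sleep flag per thread. When all statements commute, a flag is set as soon as its thread is preferred to another thread that moves, and it is never cleared.

**Proposition 7.1.** For no pairwise order does the instrumented program $\mathcal P^{\mathrm{bal}}$ have a safe Ashcroft invariant in LIA, whatever the predicates and the width.

*Proof.* Suppose that there is such an invariant of width $k$. By totality of $R$ and the symmetry between deposits and withdrawals, assume $(\ell_+,\ell_-)\in R$. For $m\ge k$, take depositing threads with IDs $1,\dots,m$ and withdrawing threads with IDs $m+1,\dots,2m$. Run them in the order of their IDs. No pending thread is ever preferred to the moving thread, so the instrumentation allows this execution.

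After the deposits we have $\mathit{cnt}=m$ and $\mathit{bal}=mC$. The flags of the threads $1,\dots,m-1$ are set exactly if $(\ell_e,\ell_+)\in R$, and all other flags are clear. Let $s(m,C,y)$ be this instrumented state with $\mathit{bal}$ replaced by $y$. The location and flag of each thread are LIA-definable from its ID and $m$. Hence the set
$$Y=\{(m,C,y)\mid m\ge k\text{ and }s(m,C,y)\text{ satisfies the invariant}\}$$
is LIA-definable. It contains every $(m,C,mC)$ with $m\ge k$.

Conversely, the withdrawals can be executed from every $s(m,C,y)$. They end with $\mathit{cnt}=0$ and $\mathit{bal}=y-mC$. So inductivity and safety force $y=mC$ on $Y$. Setting $C=m$ and projecting onto $y$ then defines the squares from $k^2$ onward in LIA. This is impossible, since that set is not ultimately periodic. ∎

### 7.2 The Ackermann Bound Is Tight

**Theorem 7.2 (Hardness).** For monadic predicates, the synthesis problem is ACKERMANN-complete. Hardness holds even if all statements of different threads commute, all variables have finite range, and $\mathit{pc}$ is the only local variable.

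*Proof.* Membership is Theorem 5.5. A *reset machine* has counters $1,\dots,r$ over $\mathbb N$ and finitely many instructions $\tau=(p,\mathit{op},p')$. Each instruction moves from control state $p$ to $p'$ and increments, decrements or resets one counter. It is ACKERMANN-hard to decide whether a control state $p_f\ne p_0$ is reachable from $p_0$ with all counters zero [Schnoebelen 2010; Schmitz 2016]. Any run of such a machine can also be executed from larger counter values. We construct an instance that is positive exactly if $p_f$ is unreachable.

*The program.* The locations are $\ell_0,\ell_1,\dots,\ell_r,\ell_e$. For each counter $u$ there are edges $\mathsf{inc}_u:\ell_0\to\ell_u$ and $\mathsf{dec}_u:\ell_u\to\ell_e$. There is one further edge $\mathsf{rst}:\ell_0\to\ell_e$. Let $e_\tau$ be the edge that corresponds to the operation of $\tau$, with $\mathsf{rst}$ serving for all resets.

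There are two global variables, a bit $h$ and a variable $y$. The values of $y$ encode the instructions, the pairs $(e,1)$ and $(e,2)$ for edges $e$, and a value $\mathsf{err}$. Initially all threads are at $\ell_0$, $h=0$, and $y$ is an instruction that starts in $p_0$. Every location asserts $y\ne\mathsf{err}$. Each edge $f$ executes `assume h = 0; h := 1` and updates $y$ by the first applicable row of the following table. If no row applies, $f$ blocks.

| Value of $y$ | Edge $f$ | Effect |
|---|---|---|
| $\tau=(p,\mathit{op},p')$ | $e_\tau$ | $y:=\mathsf{err}$ if $p'=p_f$, otherwise any instruction that starts in $p'$ |
| $\tau$, a reset of $u$ | $\mathsf{dec}_u$ | blocks |
| $\tau$ | any other | $y:=(e_\tau,2)$ if $f$ enters the source of $e_\tau$, otherwise $y:=(e_\tau,1)$ |
| $(e,2)$ | $e$ | $y:=(e,1)$ |
| $(e,1)$ | $e$ | $y:=\mathsf{err}$ |

The predicates determine $\mathit{pc}$ and $y$, and they do not mention $h$. Because of $h$, no two statements can be executed in succession, so all letters of different threads overtake each other. Steps between configurations nevertheless follow the table, since each configuration has a realization with $h=0$. A step wakes the letters of the moving thread and leaves all other letters as they were.

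Call a letter $e{:}i$ *ready* if it is awake and thread $i$ is at the source of $e$. Let $v(c)\in\mathbb N^r$ count the ready $\mathsf{dec}_u$-letters for each $u$.

*Suppose that $p_f$ is unreachable.* Let $I$ contain the configurations $c$ in which either

- $y=\tau$, and no run that begins with $\tau$ from the counter values $v(c)$ reaches $p_f$, or
- $y=(e,m)$, and fewer than $m$ letters with edge $e$ are ready.

This set is downward closed, contains the initial configurations, and has no unsafe member. Let $c\in I$ have an awake letter. An awake letter without a step is harmless, so assume that every awake letter has a step. In particular, every awake letter is ready.

If $y=(e,m)$, then all awake letters have the edge $e$. Hence $m=2$ and exactly one letter is awake. Its step leads to $y=(e,1)$ with no ready $e$-letter.

If $y=\tau$ and some $e_\tau$-letter is ready, we choose it. If $\tau$ resets $u$, then $v(c)_u=0$ already, because a ready $\mathsf{dec}_u$-letter would have no step. So in all three cases, $\tau$ is executable from $v(c)$, and its result is $v(c')$ for every successor $c'$. Thus $c'\in I$.

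If $y=\tau$ and no $e_\tau$-letter is ready, we choose any awake letter $f{:}i$. After its step, only thread $i$ can have a ready $e_\tau$-letter, and only if $f$ enters the source of $e_\tau$. The successor lies in $I$.

Therefore $I$ is a reduction invariant, and $W$ contains all initial configurations. The instance is positive by the proof of Theorem 5.5.

*Suppose that $p_f$ is reachable.* We first note:

> (∗) Every configuration with $y=(e,m)$ and at least $m$ ready $e$-letters lies in $U_\infty$.

Indeed, put all other letters to sleep. For $m=1$, each remaining letter leads to $\mathsf{err}$. For $m=2$, each leads to the case $m=1$.

Call a thread *fresh* if it is at $\ell_0$ and all its letters for edges that leave $\ell_0$ are awake. Let $c$ have $y=\tau$. Suppose that a run of length $L\ge1$ from $v(c)$ begins with $\tau$ and first reaches $p_f$ at its end, and that $c$ has at least $L+1$ fresh threads. We show $c\in U_\infty$ by induction on $L$.

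Put to sleep all letters that are not ready. If $\tau$ resets $u$, also put all $\mathsf{dec}_u$-letters to sleep. We claim that the result is a $U_\infty$-trap. It has awake letters, namely those of the fresh threads.

An awake $e_\tau$-letter simulates $\tau$. It leads to $\mathsf{err}$ if $L=1$. Otherwise it can lead to the next instruction of the run, with at least $L$ fresh threads left, and the induction hypothesis applies.

Now consider any other awake letter $f{:}i$. Some thread different from $i$ has a ready $e_\tau$-letter. If $e_\tau$ leaves $\ell_0$, this holds because there are two fresh threads. If $e_\tau=\mathsf{dec}_u$, it holds because $v(c)_u\ge1$ and $i$ is not at $\ell_u$. When $f$ enters the source of $e_\tau$, thread $i$ contributes a second ready $e_\tau$-letter after the step. So the successor lies in $U_\infty$ by (∗).

This proves the claim. Applying it to a run from $p_0$ shows that some initial configuration lies in $U_\infty$, so the instance is negative. ∎

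These programs are artificial, but they locate the source of the complexity. Without reductions, their predicate abstraction is a vector addition system with states, whose safety is decidable in exponential space [Rackoff 1978]. The resets are simulated entirely by putting letters to sleep.

**Corollary 7.3.** For positive monadic instances, no primitive recursive function of the input size bounds the least width of a reduction invariant.

*Proof.* Otherwise we could enumerate all candidates up to that width and check each one using Lemma 5.2. This would decide an ACKERMANN-hard problem in primitive recursive time. ∎

### 7.3 Unrestricted Relational Predicates

For a given pairwise order, checking an Ashcroft formula takes finitely many LIA queries. This changes when the order is unknown and the predicates are unrestricted.

**Proposition 7.4.** If $\Phi$ consists of monadic predicates and one arbitrary binary predicate, it is undecidable whether a given ID-free Ashcroft formula of width one is an invariant for some preference order.

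*Proof.* Take a deterministic two-counter machine whose initial control state is not halting. Let $w$ range over tuples consisting of a control state, two counters and a clock. We define a LIA function $\mathit{next}$. If the control state is halting, it returns the initial tuple. Otherwise it increments the clock and, if the tuple is well formed, performs one machine step.

This function has no fixed point. It has a cycle if and only if the machine halts, because every cycle must reset the clock and therefore pass through the initial tuple.

The program has a local tuple $w$, global variables $h$ and $z$, and no assertions. Initially $h=0$ and all threads are at $\ell_0$. Its only edge $e:\ell_0\to\ell_1$ executes `assume h = 0; h := 1; z := w`. Letters of different threads always overtake each other. Besides the locations, the predicates are $h=0$, $w=\mathit{next}(z)$, and the binary predicate $w_2=\mathit{next}(w_1)$. Consider the formula
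$$\forall i.\ \ h=0\ \vee\ \mathit{pc}_i\ne\ell_0\ \vee\ \mathit{sleep}(e{:}i)\ \vee\ w_i\ne\mathit{next}(z).$$
It is downward closed and contains all initial configurations. By Theorem 4.4, it is an invariant for some order exactly if it satisfies condition 3.

An awake letter $e{:}i$ fails to be harmless exactly if $h=0$, thread $i$ is at $\ell_0$, and another thread $j$ at $\ell_0$ is awake and has $w_j=\mathit{next}(w_i)$. A configuration that has awake letters, all of which fail in this way, exists exactly if $\mathit{next}$ has a cycle. ∎

## 8 Related Work

### 8.1 Choosing Reductions

The closest work is that of Farzan et al. [2024]. They combined sleep sets with Ashcroft invariants, building on preference orders [Farzan et al. 2022] and on thread modularity at many levels [Hoenicke et al. 2017]. Their method fixes the order and the width, and lets a Horn clause solver find the assertions. Ours fixes the predicates and finds the order and the width.

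Farzan and Vandikas [2019, 2020] introduced the search over all sleep-set reductions, using tree automata for a fixed number of threads. Their proof checking already exploits monotonicity in the sleep set to avoid enumerating linear orders. The greedy argument in Theorem 4.4 is the counterpart of that idea, and we do not claim it as new for a fixed alphabet. What we add is its combination with the deletion of threads, and the resulting synthesis, uniformization and hardness theorems. Shemer et al. [2019] infer a state-dependent alignment together with an invariant from given predicates, for a fixed number of copies of a sequential program.

Several recent approaches treat unboundedly many threads. Enea et al. [2026] study the soundness of given atomic blocks and rendezvous points. Nicola et al. [2026] validate user-provided induction-reduction steps for concurrent objects. Ang et al. [2026] organize protocol proofs around canonical runs. To our knowledge, no earlier procedure decides whether any lexicographical reduction of a parameterized program has a proof over given predicates. Reductions based on movers [Lipton 1975] are in general incomparable with lexicographical ones [Farzan and Vandikas 2020], so our theorems do not subsume these approaches.

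### 8.2 Well-Structured Verification

Our fixed point computation follows backward analysis for well-structured systems [Abdulla et al. 1996; Finkel and Schnoebelen 2001]. Padon et al. [2016] use well-quasi-orders to decide the existence of universal invariants for a given transition system. Here the transition system is unknown as well, which turns the problem into a game. Monotonicity alone does not make such games decidable [Abdulla et al. 2008], and this is why we need Lemma 5.2 and the certificates of Theorem 5.8. Kaiser et al. [2014] showed that predicate abstraction of multi-threaded programs can destroy monotonicity. The passage to $\widehat\Phi$ addresses the form of this problem that arises in Section 6.

## 9 Conclusion and Future Work

For monadic predicates over linear integer arithmetic, the preference order of a parameterized program can be computed together with its proof. Once the predicates are extended to $\widehat\Phi$, orders that use thread IDs, histories, or the exact number of threads prove no more than threshold orders do.

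We have not implemented the algorithm, and its worst-case cost is unavoidably high. For a fixed width, however, Lemma 5.2 reduces the rule to finitely many constraints, which could be given to a solver. It remains open whether uniformization holds for tame relational predicates, where Lemma 6.2 is unavailable. It is also open whether a similar rule can cover reductions based on right movers, which depend on the future of an execution.
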